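# ERROR EXPONENTS FOR $\phi$-DIVERGENCE ERRORS OF BARRON DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

Abstract: When a density estimate is used to assess rare events, one needs to know how unlikely a large error is. Hobza proved that reduced $\phi$-divergence errors of the Barron estimator vanish in probability for smooth $\phi$. His assumptions force the smallest expected cell count to grow faster than the number $m$ of cells.

For $m\to\infty$ and $m/n\to0$ we show that the probability of an error of at least $\varepsilon$ has the exponent given by Sanov's formula, up to factors arbitrarily close to one in the exponent and in $\varepsilon$. This holds for every convex $\phi$ finite on $(0,\infty)$ if the smallest expected count grows faster than $\ln m$. It holds under a growth condition on $\phi$ if this count merely diverges. For equiprobable cells neither condition can be weakened. For a class of $\phi$ containing all power divergences the result holds for every dominated density, also without reduction. Throughout, $\varepsilon$ must exceed a large multiple of the bias plus $\sqrt{m/n}$ (plus $m/n$ for smooth $\phi$). Several exponents are evaluated explicitly.

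Keywords: Barron density estimate, $\phi$-divergence errors, Consistency, Large deviations, Sanov's formula.

## 1. DEFINITIONS AND NOTATION

Let $Q$ be a known distribution on $\mathbb R$ with Lebesgue density $g$, and let $P\ll Q$ have density $f$. The line is divided into $m=m_n<n$ intervals $A_1,\dots,A_m$ of $Q$-probability $1/m$. We always assume $m\to\infty$ and $m/n\to0$, and write
$$p_j=P(A_j),\quad \mu_j=np_j,\quad p_*=\min_jp_j,\quad \mu_*=np_*,\quad N=n+m .$$
The cell counts of $n$ independent observations from $P$ form a vector $\boldsymbol X\sim\text{Multinomial}(n,\boldsymbol p)$. The *Barron estimator* $\widetilde Q_n$ has the density $\widetilde g_n=m(X_j+1)g/N$ on $A_j$. We also put $g_n=mp_jg$ on $A_j$. The distribution function of $Q$ carries the partitions to uniform grids on $[0,1]$, so $\int|g_n-f|\to0$.

For convex $\phi$ with $\phi(1)=0$, the $\phi$-divergence is $D_\phi(f_1,f_2)=\int f_2\,\phi(f_1/f_2)$, with the usual conventions at zero. Replacing $\phi(t)$ by $t\phi(1/t)$ interchanges the arguments. The *power divergences* are generated by
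$$\phi_\alpha(t)=\frac{t^\alpha-\alpha(t-1)-1}{\alpha(\alpha-1)},\qquad \phi_0(t)=t-1-\ln t,\qquad \phi_1(t)=h(t)=t\ln t-t+1 .$$
The function $h$ generates the information divergence $I$.

For a probability vector $\boldsymbol r$ let
$$\Delta_n(\boldsymbol r)=\sum_{j=1}^m p_j\,\phi\big(u_j(nr_j)\big),\qquad u_j(x)=\frac{x+1}{Np_j}.$$
The *reduced $\phi$-divergence error* is
$$D_n=D_\phi\big(\widetilde Q_n^{(n)},P^{(n)}\big)=\Delta_n(\boldsymbol X/n),$$
where the superscript denotes restriction to the partition. We call $\Delta_n(\boldsymbol p)$ the *bias*. The *Sanov exponent* is
$$K_n(\varepsilon)=\inf\{nI(\boldsymbol r,\boldsymbol p):\ \Delta_n(\boldsymbol r)\ge\varepsilon\},\qquad \inf\emptyset=\infty .$$
The letters $c$ and $C$ denote positive constants which may change from line to line.

## 2. KNOWN RELATED RESULTS

Barron, *et al.* (1992) proved consistency in the information divergence and in its expectation when $I(f,g)<\infty$. Györfi, *et al.* (1998) treated the $\chi^2$-divergence, and Berlinet, *et al.* (1998) a wider class of $\phi$.

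Our starting point is Hobza (n.d.). He assumes, for some $\beta\ge1$,
$$\liminf m^\beta p_*>0,\qquad m^{1+\beta}/n\to0, \tag{1}$$
which implies $\mu_*/m\to\infty$. His main theorem gives $D_n=o_P(1)$ if $\phi''$ is positive and Lipschitz near 1. He also obtains $E\,D_n\to0$ if, in addition, $\phi(t)+\phi(1/t)$ grows at most polynomially.

For fixed $m$, exponents of the type $K_n$ go back to Sanov (1957) and Hoeffding (1965). Their counting argument loses a term of order $m\ln(n/m)$, which can be much larger than $K_n(\varepsilon)$. For growing $m$ and the unsmoothed empirical distribution, particular divergences were treated by Quine and Robinson (1985), Kallenberg (1985), Beirlant, *et al.* (2001) and Györfi (2015). Harremoës and Vajda (2010) studied power divergences of positive order at fixed levels, with $p_*\ge c/m$ and restrictions on the growth of $m$. Mirakhmedov (2020) gave Cramér-type approximations for sums of functions of the counts.

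The vector $((X_j+1)/N)_j$ is the Laplace estimator. Mourtada (2025) and Louati (2025) determined its worst-case deviations, up to constant factors, in the information divergence and the $\chi^2$-divergence respectively. Shang (2026) determined its expected information divergence for each $\boldsymbol p$, also up to constant factors.

The results below concern general convex $\phi$ and individual $P$. They give the leading constant of the exponent, uniformly over moderate and large levels.

## 3. NEW ASYMPTOTIC RESULTS

We first list the assumptions. Fix $1\le\gamma\le2$.

**$F_\gamma$-assumptions:** $\phi$ is finite, nonnegative and convex on $(0,\infty)$, and $\phi(t)=O(|t-1|^\gamma)$ as $t\to1$.

Subtracting a multiple of $t-1$ does not change the divergence. So every finite convex $\phi$ on $(0,\infty)$ with $\phi(1)=0$ is covered with $\gamma=1$. Hobza's functions are covered with $\gamma=2$.

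**$P$-assumptions:** At least one of the following holds.

- **(P1)** $\mu_*/\ln m\to\infty$.
- **(P2)** $\mu_*\to\infty$, and
$$\ln^+\phi(t)=O(t\ln t),\qquad \ln^+\phi(1/t)=o(t)\qquad(t\to\infty). \tag{2}$$
- **(P3)** $\phi(t)\ge c|t-1|^\gamma$ near 1, and $\phi(2t)+\phi(t/2)\le C(1+\phi(t))$ for all $t>0$.

Condition (P1) does not restrict $\phi$, and (P3) does not restrict $P$. All $\phi_\alpha$, $\alpha\in\mathbb R$, satisfy (P3) with $\gamma=2$, and $|t-1|$ satisfies it with $\gamma=1$. Put
$$\rho_n=(m/n)^{\gamma/2}+\Delta_n(\boldsymbol p).$$

*3.1 Error exponents for the Barron estimator*

**Theorem 1** *Let the $F_\gamma$- and $P$-assumptions hold. For every $0<\delta<1$ there are $C_\delta$ and $n_0$ such that, for all $n\ge n_0$ and all finite $\varepsilon\ge C_\delta\rho_n$,*
$$(1-\delta)\,K_n\big((1-\delta)\varepsilon\big)\ \le\ -\ln\Pr(D_n\ge\varepsilon)\ \le\ (1+\delta)\,K_n\big((1+\delta)\varepsilon\big). \tag{3}$$
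*Moreover, $D_n=O_P(\rho_n)$. Under (P1) or (P2) we have $\rho_n=O((m/n)^{\gamma/2})$. Under (P2) or (P3) we have $E\,D_n=O(\rho_n)$.*

Since (1) implies (P1), and polynomial growth implies (2), this contains both conclusions of Hobza quoted above.

**Corollary** *Under the $F_1$-assumptions and (P1) or (P2), for every fixed $\varepsilon>0$,*
$$\Pr(D_n\ge\varepsilon)\le\exp\{-(1-o(1))\,np_*\}.$$
*In particular, under (1) we have $D_n\to0$ almost surely for every $\phi$ satisfying the $F_1$-assumptions.*

The proof replaces the counting of all possible histograms by a weighted sum over sets of cells, in which only cells with a large error receive full weight. Three classical devices are used: separation of large summands (see Nagaev, 1979), representation of the multinomial law by conditioned Poisson variables, and Cramér's change of measure.

Assume for now that all $p_j>0$. Put
$$Y_j(x)=\mu_jh(x/\mu_j),\qquad W_j(x)=(\sqrt x-\sqrt{\mu_j})^2 .$$
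We use the inequalities $(\sqrt t-1)^2\le h(t)\le(t-1)^2$, and $h\ge1/7$ outside $(1/2,2)$. In particular $W_j\le Y_j$. If $Z_j$ is Poisson with mean $\mu_j$, Chernoff's bound gives $\Pr(Y_j(Z_j)>y)\le2e^{-y}$. Hence
$$E\,e^{\theta Y_j(Z_j)}\le 2/(1-\theta),\qquad 0<\theta<1. \tag{4}$$
The same holds for $X_j$, whose moment generating function is dominated by that of $Z_j$.

The first two lemmas concern arbitrary convex functions $F_j:[0,\infty)\to[0,\infty)$. Write $S(\boldsymbol x)=\sum_jF_j(x_j)$ and
$$K(\varepsilon)=\inf\Big\{\sum_jY_j(x_j):\ x_j\ge0,\ \sum_jx_j=n,\ S(\boldsymbol x)\ge\varepsilon\Big\},$$
$$B(a)=\sum_j\sup_{W_j(x)\le a}F_j(x),\qquad M_\theta(s)=\sum_jE\big[\min\{1,sF_j(Z_j)\}\,e^{\theta Y_j(Z_j)}\big].$$
For a set $J$ of cells, the *blocks of $J$* are the cells in $J$ together with a block 0 formed by merging all the other cells, if there are any. Its mean $\mu_0$, count $X_0$ and function $Y_0$ are defined accordingly.

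**Lemma 1** *For $0<\theta<1$ there is $C_\theta$, depending only on $\theta$, such that for $\eta>0$ and $0<K(\varepsilon)<\infty$,*
$$\Pr\big(S(\boldsymbol X)\ge\varepsilon+\eta\big)\le C_\theta\exp\big\{-\theta K(\varepsilon)+2M_\theta\big(2K(\varepsilon)/\eta\big)\big\}.$$

*Proof.* Put $K=K(\varepsilon)$, $s=2K/\eta$ and $v_j=\min\{1,sF_j\}$. Let $I_J$ be the sum of $Y_i(X_i)$ over the blocks of $J$, and define
$$U=\sum_{J\subset\{1,\dots,m\}}e^{\theta I_J}\prod_{j\in J}v_j(X_j).$$

We claim that $S(\boldsymbol X)\ge\varepsilon+\eta$ implies $U\ge e^{\theta K}$. Take $J=\{j:v_j(X_j)=1\}$. Suppose first that $\sum_JF_j(X_j)\ge\varepsilon$. Set $x_j=X_j$ on $J$ and $x_j=\mu_jX_0/\mu_0$ off $J$. This vector is admissible for $K$ and has $\sum Y_j(x_j)=I_J$. Thus $I_J\ge K$, and the claim follows. In the opposite case $\sum_{j\notin J}v_j(X_j)\ge s\eta=2K$, so
$$U\ge\prod_j(1+v_j(X_j))\ge2^{2K}\ge e^{\theta K}.$$

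It remains to bound $E\,U$. Let $\pi_\mu$ be the Poisson mass function, and put
$$\omega_i(k)=\pi_{\mu_i}(k)e^{\theta Y_i(k)}=\pi_k(k)e^{-(1-\theta)Y_i(k)}.$$
Stirling's formula gives $\pi_k(k)\le(k+1)^{-1/2}$ and $\pi_n(n)\ge1/(e\sqrt n)$. Treating $k\ge\mu_i/2$ and $k<\mu_i/2$ separately, we get $\sup_k\omega_i(k)\le C/\sqrt{\mu_i}$. Also $\sum_k\omega_i(k)\le C$ by (4).

Put $w_j=\sum_k\omega_j(k)v_j(k)$, so that $\sum w_j=M_\theta(s)$. The term of $U$ indexed by $J$ has expectation
$$\frac1{\pi_n(n)}\sum_{\sum k_i=n}\ \prod_{\text{blocks }i}\omega_i(k_i)\prod_{j\in J}v_j(k_j).$$
Some block $i$ has $\mu_i\ge n/(|J|+1)$. Bound its factor by the supremum and sum freely over the other counts. This gives the bound $C\sqrt{|J|+1}\prod_{j\in J'}w_j$, where $J'=J\setminus\{i\}$.

A given $J'$ arises at most once with $i=0$. It arises at most $|J'|+2$ times with $i\ne0$, since then $\mu_i\ge n/(|J'|+2)$. Therefore
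$$E\,U\le C\sum_{J'}(|J'|+2)^{3/2}\prod_{j\in J'}w_j\le C_\theta\prod_j(1+2w_j)\le C_\theta e^{2M_\theta(s)}.$$
Markov's inequality completes the proof. ∎

**Lemma 2** *For $\delta>0$ there is $a$, depending only on $\delta$, such that for all $\varepsilon$,*
$$\Pr\big(S(\boldsymbol X)\ge\varepsilon-B(a^2)\big)\ge\exp\{-(1+\delta)K(\varepsilon)-3a^2\}.$$

*Proof.* Let $a\ge16$, let $\boldsymbol x$ be admissible for $K(\varepsilon)$, and put $H=\sum Y_j(x_j)$. Take $J=\{j:|x_j-\mu_j|>a^2\}$, so that $W_j(x_j)\le a^2$ off $J$. If $J$ is empty, then $\varepsilon\le B(a^2)$ and there is nothing to prove. Otherwise pass to the blocks of $J$. By convexity of $h$, merging does not increase $\sum Y_i(x_i)$.

Call a block *light* if $x_i<a$. A light block in $J$ has $\mu_i>x_i+a^2$. The light blocks have total mass at most $2a|J|$. Since $\sum_i(x_i-\mu_i)^+=\frac12\sum_i|x_i-\mu_i|$, the remaining blocks satisfy
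$$\sum(x_i-\mu_i)^+\ge a^2|J|/2-a.$$
Define $y_i=0$ on light blocks and $y_i=x_i+\kappa(x_i-\mu_i)^+$ on the others, with $\kappa$ chosen so that $\sum y_i=n$. Then $0\le\kappa\le4/(a-2)$, and every nonzero $y_i$ is at least $a$.

For $j\in J$ the point $x_j$ lies between $\mu_j$ and $y_j$. Hence $F_j(x_j)\le F_j(y_j)+F_j(\mu_j)$, and
$$\sum_{j\in J}F_j(y_j)\ge\varepsilon-B(a^2). \tag{5}$$
The function $h(1+z)/z^2$ decreases for $z>0$. For a light block with $\mu_i\ge a^2$ we have $Y_i(0)\le Y_i(x_i)/h(1/a)$. Only block 0 can be light with $\mu_i<a^2$. Consequently
$$H':=\sum_iY_i(y_i)\le\max\{(1+\kappa)^2,\,1/h(1/a)\}\,H+a^2. \tag{6}$$

Let $\Pr'$ make the block counts multinomial with means $y_i$. Let $L=\sum b_j(X_j-y_j)$, where the sum is over $j\in J$ with $y_j>0$, and $b_j$ is a subgradient of $F_j$ at $y_j$. Then $L$ is a sum of $n$ independent copies of a centered variable $\xi$, each value of which has probability at least $a/n$. So $|\xi|\le(n\,E'\xi^2/a)^{1/2}$. The Berry–Esseen inequality gives
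$$\Pr{}'(L\ge0)\ge1/2-a^{-1/2}\ge1/4,$$
and this also holds if $\xi=0$. On $\{L\ge0\}$, convexity and (5) give $\sum_JF_j(X_j)\ge\varepsilon-B(a^2)$, $\Pr'$-almost surely.

The log-likelihood ratio $\ell=\sum_{y_i>0}X_i\ln(y_i/\mu_i)$ has $\Pr'$-mean $H'$. The elementary inequality $z-1+e^{-z}\ge z^2/(2+z^+)$ shows that $t\ln^2t\le(2+\ln^+t)h(t)$. Also $\ln(y_i/\mu_i)\le1+H'/a$ whenever $y_i\ge a$. Thus
$$\operatorname{Var}'\ell\le\sum_{y_i>0}y_i\ln^2(y_i/\mu_i)\le H'(3+H'/a)\le\sigma^2,\qquad \sigma=H'/\sqrt a+\tfrac32\sqrt a .$$
By Chebyshev's inequality, $\Pr'(L\ge0,\ \ell\le H'+3\sigma)\ge1/4-1/9>1/8$. The probability in the lemma is therefore at least $\frac18e^{-H'-3\sigma}$. Now use (6), choose $a$ large, and let $H$ tend to $K(\varepsilon)$. ∎

We apply the lemmas to $F_j(x)=p_j\phi(u_j(x))$, for which $S(\boldsymbol X)=D_n$ and $K=K_n$. We may assume $\rho_n<\infty$. Under (P3) there may be cells with $p_j=0$. They add the same constant to $\Delta_n(\boldsymbol r)$ for all $\boldsymbol r$ with $I(\boldsymbol r,\boldsymbol p)<\infty$. We delete them and add that constant to one remaining $F_j$, which preserves (9) below.

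**Lemma 3** *Under the assumptions of Theorem 1, for $a>0$ and $0<\theta<1$ there is $C$ such that, for all large $n$ and all $s>0$,*
$$B(a)\le C\rho_n,\qquad M_\theta(s)\le Cs\rho_n+1 .$$

*Proof.* Put $\tau=(1-\theta)/2$ and $d_j=p_j(\mu_j^{-1/2}+m/n)^\gamma$. Jensen's inequality gives $\sum p_j\mu_j^{-\gamma/2}\le(m/n)^{\gamma/2}$, so $\sum d_j\le C(m/n)^{\gamma/2}$. We shall use
$$|x-\mu_j|+1\le(1+W_j(x))(1+\sqrt{\mu_j}).$$

Suppose that (P1) or (P2) holds. For $\mu_j/2\le x\le2\mu_j$ we have $u_j(x)\in[1/4,3]$ and $|u_j(x)-1|\le(|x-\mu_j|+1)/\mu_j+m/n$. Hence, on this interval,
$$F_j(x)\le Cd_j(1+W_j(x))^2\le Cd_je^{\tau Y_j(x)}. \tag{7}$$
For large $n$ the interval contains $\{W_j\le a\}$. This bounds $B(a)$, and $x=\mu_j$ gives $\rho_n=O((m/n)^{\gamma/2})$. By (4), these intervals contribute at most $Cs\rho_n$ to $M_\theta(s)$.

Outside the interval, $Y_j(x)\ge\mu_j/7$. Under (P1) the remaining part of $M_\theta(s)$ is therefore at most $(2/\tau)\,m\,e^{-\tau\mu_*/7}$, which tends to zero.

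Under (P2) write $x=t\mu_j$. If $t>2$, then $1\le u_j(x)\le2t$, so $\ln^+\phi(u_j(x))\le Ch(t)=CY_j(x)/\mu_j$. If $t<1/2$, then $1/(2\mu_j)\le u_j(x)\le1$, so $\ln^+\phi(u_j(x))=o(\mu_j)$ uniformly. In both cases, for large $n$, each of $\phi(u_j(x))$ and $\mu_j$ is at most $e^{\tau Y_j(x)/2}$. Thus $F_j(x)\le d_je^{\tau Y_j(x)}$, and (4) applies again.

Under (P3) there is $k\ge1$ such that
$$\phi(tw)\le C\max(t,1/t)^k\big(|t-1|^\gamma+\phi(w)\big),\qquad t,w>0. \tag{8}$$
For $t,w\in[1/2,2]$ this follows from $\phi(tw)\le C|tw-1|^\gamma$ and $|w-1|^\gamma\le C\phi(w)$. Otherwise the last factor in (8) is at least $c(1+\phi(w))$, and we iterate the second inequality in (P3).

Take $t=(x+1)/(\mu_j+1)$ and $w=u_j(\mu_j)$. Then $\max(t,1/t)\le2(1+W_j(x))$ and $|t-1|\le2(1+W_j(x))\mu_j^{-1/2}$. So, for all $x\ge0$,
$$F_j(x)\le C\big(d_j+F_j(\mu_j)\big)(1+W_j(x))^{k+2}. \tag{9}$$
Both assertions follow, using $(1+W_j)^{k+2}\le Ce^{\tau Y_j}$ and (4). ∎

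*Proof of Theorem 1.* If $\sum Y_j(x_j)\le b$, then $S(\boldsymbol x)\le B(b)$. Hence $K_n(\varepsilon)\ge b$ whenever $\varepsilon>B(b)$. By Lemma 3, both exponents in (3) exceed any prescribed constant once $C_\delta$ and $n$ are large.

Let $K=K_n((1-\delta)\varepsilon)$. If $K=\infty$, then $\Pr(D_n\ge\varepsilon)=0$. Otherwise apply Lemma 1 at level $(1-\delta)\varepsilon$, with $\eta=\delta\varepsilon$ and $\theta=1-\delta/3$. Together with Lemma 3 it gives
$$-\ln\Pr(D_n\ge\varepsilon)\ge\Big(1-\frac\delta3-\frac{4C\rho_n}{\delta\varepsilon}\Big)K-2-\ln C_\theta .$$
For large $C_\delta$ this is at least $(1-\delta)K$.

For the right inequality in (3), apply Lemma 2 at level $(1+\delta)\varepsilon$ with $\delta/2$ in place of $\delta$. For large $C_\delta$ we have $B(a^2)\le\delta\varepsilon$, and the term $3a^2$ is absorbed.

The first paragraph and (3) give $D_n=O_P(\rho_n)$. Under (P2) or (P3) we showed that $F_j\le C(d_j+F_j(\mu_j))e^{\tau Y_j}$ everywhere. So (4) for $X_j$ gives $E\,D_n=O(\rho_n)$. ∎

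*Proof of the Corollary.* We show that $\mu_*\to\infty$ alone implies
$$K_n(\varepsilon)\ge(1-o(1))\mu_*\qquad\text{for fixed }\varepsilon>0. \tag{10}$$
Suppose $I(\boldsymbol r,\boldsymbol p)\le bp_*$ with fixed $b<1$. Then $h(r_j/p_j)\le b$, so all $u_j(nr_j)$ lie in a fixed compact subset of $(0,\infty)$. There $\phi(u)\le C|u-1|$. Hence $\Delta_n(\boldsymbol r)\le C(\sum|r_j-p_j|+2m/n)$, which tends to zero uniformly by Pinsker's inequality. This proves (10), and (3) gives the bound. Under (1) we have $\mu_*\ge cn^{1/(1+\beta)}$, so the Borel–Cantelli lemma applies. ∎

*3.2 Explicit exponents*

The next result identifies three ways in which a large error arises: one overfull cell, one depleted cell, or many empty cells. Write $\phi=Rh$. If $\phi\in C^2$, $\phi(1)=\phi'(1)=0$, and $t\phi''(t)$ is positive and monotone, then $R$ is positive and monotone in the same direction. This follows by applying the monotone form of l'Hôpital's rule twice. For $\phi_\alpha$, therefore, $R$ increases when $\alpha>1$ and decreases when $\alpha<1$.

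**Theorem 2** *Let the $F_2$-assumptions hold, and let $\varepsilon_n$ be bounded with $n\varepsilon_n/m\to\infty$.*

*(i) If (P1) or (P2) holds and $R$ is positive and nondecreasing, then*
$$-\ln\Pr(D_n\ge\varepsilon_n)\sim np_*h(T_n),\qquad\text{where } p_*\phi(T_n)=\varepsilon_n,\quad T_n>1 .$$

*(ii) If (P1) or (P2) holds, $R$ is positive and nonincreasing, and $\limsup\varepsilon_n/\big(p_*\phi(1/(Np_*))\big)<1$, then the same formula holds with the root $T_n<1$.*

*(iii) Let $\phi=\phi_\alpha$ with $\alpha<1$, let $\Lambda=\operatorname{ess\,sup}f/g<\infty$, and put $V_n=\phi_\alpha(m/(\Lambda n))$. If $\varepsilon_n/V_n\to0$ and $m\varepsilon_n/V_n\to\infty$, then*
$$-\ln\Pr(D_n\ge\varepsilon_n)\sim n\varepsilon_n/V_n .$$

*Proof.* Fix a small $\delta>0$ and put $e_j=1/\mu_j+m/n$. For $u=u_j(t\mu_j)$ we have $|u-t|\le e_j\max(1,t)$. If $e_j$ is small enough in terms of $\delta$, then
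$$|h(u)-h(t)|\le\delta h(t)+Ce_j^2\,\mathbf 1\{1/2\le t\le2\}. \tag{11}$$
For $t<1/2$ this follows from uniform continuity. For $t>2$ the left side is at most $e_jt\ln(2t)\le Ce_jh(t)$. In between it is at most $C(|t-1|e_j+e_j^2)$. As $R$ is bounded on $[1/4,3]$, (11) gives
$$p_j\phi(u)\le(1+\delta)R(u)\,p_jh(t)+Cp_je_j^2,\qquad \sum_{\mu_j\ge1}p_je_j^2\le4m/n . \tag{12}$$

*Parts (i) and (ii).* Here $e_j\le2/\mu_*$ and $h(T_n)\ge\min\{1/7,\,cn\varepsilon_n/\mu_*\}$. Thus $\max_je_j^2=o(h(T_n))$.

Suppose $I(\boldsymbol r,\boldsymbol p)\le(1-2\delta)p_*h(T_n)$. By (11), $h(u_j(nr_j))<h(T_n)$ for all $j$, and hence $R(u_j(nr_j))\le R(T_n)$. Summing (12), we get for large $n$
$$\Delta_n(\boldsymbol r)\le(1+\delta)(1-2\delta)\varepsilon_n+O(m/n)<(1-\delta)\varepsilon_n .$$
Therefore $K_n((1-\delta)\varepsilon_n)\ge(1-2\delta)\mu_*h(T_n)$.

Conversely, take $T'$ on the same side of 1 as $T_n$ with $\phi(T')=(1+\delta)\phi(T_n)$. For small $\delta$ the hypotheses ensure that $T'$ exists and equals $(t\mu_*+1)/(Np_*)$ for some $t\ge0$. Since $R(T')\ge R(T_n)$, we have $h(T')\le(1+\delta)h(T_n)$. By (11),
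$$h(t)\le\frac{1+\delta+o(1)}{1-\delta}\,h(T_n).$$
In both cases $p_*h(t)$ is bounded, so $p_*t\to0$.

Give the smallest cell the probability $p_*t$ and rescale the others proportionally. The resulting $\boldsymbol r$ has $\Delta_n(\boldsymbol r)\ge(1+\delta)\varepsilon_n$. Since $(t-1)^2\le(1+\sqrt t)^2h(t)$,
$$I(\boldsymbol r,\boldsymbol p)\le p_*h(t)+\frac{p_*^2(t-1)^2}{1-p_*}=(1+o(1))\,p_*h(t).$$
Apply (3) and let $\delta\to0$.

*Part (iii).* Choose a constant $b\ge1$ such that (12) applies when $\mu_j\ge b$ and $n$ is large. Since $u_j\ge m/(\Lambda N)$, we have $R(u_j)\le(1+o(1))V_n$. When $\mu_j<b$ we have $u_j\ge1/(2b)$, and so
$$p_j\phi(u_j(x))\le C(x+1)/n\le(V_nY_j(x)+C')/n.$$
The last step uses $Y_j(x)\ge x\ln(x/(eb))$ and $\liminf V_n>0$. Cells with $p_j=0$ contribute $O(1/n)$ each. Altogether,
$$\Delta_n(\boldsymbol r)\le(1+\delta+o(1))V_nI(\boldsymbol r,\boldsymbol p)+O(m/n).$$
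Hence $\rho_n=O(m/n)$ and $K_n((1-\delta)\varepsilon_n)\ge(1-2\delta)n\varepsilon_n/V_n$ for large $n$.

Conversely, choose $q<1$ with $\phi_\alpha(m/(q\Lambda n))\ge(1-\delta)V_n$ for large $n$. Because $\int|g_n-f|\to0$, the cells with $mp_j\ge q\Lambda$ have total probability bounded away from zero. Select some of them with total probability $z\in[z_0,z_0+\Lambda/m]$, where
$$z_0=\frac{(1+\delta)\varepsilon_n}{(1-\delta)V_n}.$$
Let $\boldsymbol r$ be $\boldsymbol p$ conditioned on the other cells. Then $\Delta_n(\boldsymbol r)\ge(1+\delta)\varepsilon_n$ and $I(\boldsymbol r,\boldsymbol p)=-\ln(1-z)\sim z_0$. Apply (3) under (P3) and let $\delta\to0$. ∎

For fixed $\varepsilon>0$, Theorem 2 gives the following equivalents of $-\ln\Pr(\text{error}\ge\varepsilon)$.

| Error | Condition | Exponent |
|---|---|---|
| $D_n$ for $\phi_\alpha$, $\alpha>1$ | $np_*\to\infty$ | $\alpha^{-1}(\alpha(\alpha-1)\varepsilon)^{1/\alpha}\,np_*^{1-1/\alpha}\ln(1/p_*)$ |
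| $D_n$ for $\phi(t)=e^{t-1}-t$ | $np_*\to\infty$ | $np_*\ln(1/p_*)\ln\ln(1/p_*)$ |
| $I(P^{(n)},\widetilde Q_n^{(n)})$ | $\Lambda<\infty$, $m/\ln n\to\infty$ | $n\varepsilon/\ln(n/m)$ |
| $\chi^2(P^{(n)},\widetilde Q_n^{(n)})$ | $np_*^2\to\infty$ | $np_*$ |
| $\chi^2(P^{(n)},\widetilde Q_n^{(n)})$ | $\Lambda<\infty$, $m/\sqrt n\to\infty$ | $m\varepsilon/\Lambda$ |

The third row uses $\phi_0$ and the last two use $2\phi_{-1}$. For $\alpha=2$ the first row has the form known for Pearson's statistic (Quine and Robinson, 1985; Györfi, 2015). The fourth row shows that the bound of the Corollary is attained within Hobza's assumptions, for example when $P=Q$ and $m^2/n\to0$.

*3.3 Sharpness of the assumptions*

**Theorem 3** *Let $P=Q$.*

*(i) If $\phi$ satisfies the $F_\gamma$-assumptions but not (2), then there are $\delta>0$ and a sequence $m_n\to\infty$ with $n/m_n\to\infty$ such that (3) fails at $\varepsilon=1$ for infinitely many $n$.*

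*(ii) If $m_n$ does not satisfy (P1), then the same failure occurs for some convex $\phi$ equal to $(t-1)^2$ near 1.*

*Proof.* Put $\mu=n/m$. The bias is zero, so $\rho_n\to0$. By (10) it suffices to find $b>0$ such that, along a subsequence,
$$\Pr(D_n\ge1)\ge e^{-(1-b+o(1))\mu}. \tag{13}$$
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So if the $m$ events $\{X_j=0\}$, or the $m$ events $\{X_j\ge k\}$, have probability $\pi$ each, then their union has probability at least $1-(1-\pi)^m\ge\frac12\min(1,m\pi)$. A given cell is empty with probability $e^{-(1+o(1))\mu}$. Hence (13) holds if, for some $0<b<1$,
$$e^{b\mu}\le m\le\phi\big(1/(\mu+1)\big). \tag{14}$$

In (ii), the left inequality of (14) holds along a subsequence. The right one holds eventually for
$$\phi(t)=(t-1)^2+\sum_{n:\ n/m_n\ge3}m_n\big(2-(n/m_n+1)t\big)^+ .$$
This sum is locally finite on $(0,\infty)$ and vanishes for $t\ge1/2$.

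In (i), suppose first that the second part of (2) fails. By monotonicity there are $0<b<1$ and integers $\mu\to\infty$ with $\phi(1/\mu)\ge e^{2b\mu}$. Then $m=\lceil e^{b\mu}\rceil$ and $n=m\mu$ satisfy (14).

If the first part of (2) fails, there are integers $t\to\infty$ and $\mu\to\infty$ with $m:=t^{3\mu t}\le\phi(t)$. Put $n=m\mu$ and $k=(\mu+1)t$. The event $X_j\ge k$ implies $D_n\ge1$, and eventually
$$\Pr(X_j=k)\ge(\mu/k)^k(1-1/m)^n\ge(2t)^{-k}e^{-2\mu}\ge1/m .$$
Thus $\Pr(D_n\ge1)\ge1/2$, which gives (13).

In either case, pass to increasing pairs $(n,m)$ and keep $m_n$ constant between them. ∎

*3.4 Quantization*

We finally turn to the non-reduced error $\bar D_n=D_\phi(\widetilde g_n,f)$. Define $\bar\Delta_n(\boldsymbol r)$ by replacing $\boldsymbol X$ with $n\boldsymbol r$ in $\bar D_n$, and let $\bar K_n$ be the corresponding Sanov exponent.

**Theorem 4** *Under the $F_\gamma$-assumptions, assertion (3) holds with $\bar D_n,\bar K_n,\bar\rho_n$ in place of $D_n,K_n,\rho_n$ in each of the following cases.*

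*(i) (P3) holds, $P\ll Q$ is arbitrary, and $\bar\rho_n=(m/n)^{\gamma/2}+D_\phi(E\widetilde g_n,f)$.*

*(ii) (P1) or (P2) holds, $f/\Gamma\le g_n\le\Gamma f$ for a constant $\Gamma$, and $\bar\rho_n=(m/n)^{\gamma/2}+\int|g_n/f-1|^\gamma dP$. In this case $\bar\rho_n\to0$.*

*Proof.* Cells with $p_j=0$ are handled as before. It suffices to verify Lemma 3 for the convex functions
$$\bar F_j(x)=\int_{A_j}f\,\phi\big(u_j(x)g_n/f\big).$$

In case (i), integrate (8) with $t=(x+1)/(\mu_j+1)$ and $w=u_j(\mu_j)g_n/f$. On $\{f=0\}$, passing from $\mu_j$ to $x$ just multiplies the integrand by $t$. This gives (9) for $\bar F_j$, and $\sum\bar F_j(\mu_j)=D_\phi(E\widetilde g_n,f)$.

In case (ii), let $b$ be the maximum of $\phi$ on $[1/(2\Gamma),2\Gamma]$, and put
$$\psi(t)=|t-1|^\gamma+(\phi(\Gamma t)-b)^++(\phi(t/\Gamma)-b)^+ .$$
This function satisfies the $F_\gamma$-assumptions, and it satisfies (2) if $\phi$ does. Considering $t\in[1/2,2]$ and its complement separately, we get
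$$\phi(tw)\le C\big(\psi(t)+|w-1|^\gamma\big),\qquad 1/\Gamma\le w\le\Gamma .$$
Hence $\bar F_j(x)\le Cp_j\psi(u_j(x))+C\int_{A_j}|g_n/f-1|^\gamma dP$. Lemma 3 for $\psi$, together with (4), gives the required bounds. Finally, $\int|g_n/f-1|^\gamma dP\le\Gamma\int|g_n-f|\to0$. ∎

Hobza passes to non-reduced errors through a triangle inequality for a power of the divergence. Theorem 4 needs no such inequality. In case (i), Jensen's inequality gives $D_\phi(E\widetilde g_n,f)\le E\bar D_n$. So whenever the estimator is consistent in an expected divergence satisfying (P3), the bounds (3) apply at every fixed level $\varepsilon>0$. By Barron, *et al.* (1992), this includes the error $I(f,\widetilde g_n)$ for every density with $I(f,g)<\infty$.

## REFERENCES

Barron, A.R., Györfi, L. and van der Meulen, E.C. (1992). Distribution estimation consistent in total variation and in two types of information divergence, *IEEE Trans. Inform. Theory*, **38**, pp. 1437-1454.

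Beirlant, J., Devroye, L., Györfi, L. and Vajda, I. (2001). Large deviations of divergence measures on partitions, *J. Statist. Plann. Inference*, **93**, pp. 1-16.

Berlinet, A., Vajda, I. and van der Meulen, E.C. (1998). About the asymptotic accuracy of Barron density estimates, *IEEE Trans. Inform. Theory*, **44**, pp. 999-1009.

Györfi, L. (2015). Large deviations of $\chi^2$ divergence errors on partitions, in *Stochastic Models, Statistics and Their Applications*, Springer, pp. 3-10.

Györfi, L., Liese, F., Vajda, I. and van der Meulen, E.C. (1998). Distribution estimates consistent in $\chi^2$-divergence, *Statistics*, **32**, pp. 31-57.

Harremoës, P. and Vajda, I. (2010). On Bahadur efficiency of power divergence statistics, arXiv:1002.1493.

Hobza, T. (n.d.). *Consistency of $\phi$-divergence errors of Barron density estimates*, Institute of Information Theory and Automation, Prague.

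Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions, *Ann. Math. Statist.*, **36**, pp. 369-401.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications, *Ann. Statist.*, **11**, pp. 286-295.

Kallenberg, W.C.M. (1985). On moderate and large deviations in multinomial distributions, *Ann. Statist.*, **13**, pp. 1554-1580.

Louati, S. (2025). Estimation of discrete distributions with high probability under $\chi^2$-divergence, arXiv:2510.25400.

Mirakhmedov, S.M. (2020). The probabilities of large deviations for a certain class of statistics associated with multinomial distribution, *ESAIM Probab. Stat.*, **24**, pp. 581-606.

Mourtada, J. (2025). Estimation of discrete distributions in relative entropy, and the deviations of the missing mass, arXiv:2504.21787.

Nagaev, S.V. (1979). Large deviations of sums of independent random variables, *Ann. Probab.*, **7**, pp. 745-789.

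Quine, M.P. and Robinson, J. (1985). Efficiencies of chi-square and likelihood ratio goodness-of-fit tests, *Ann. Statist.*, **13**, pp. 727-742.

Sanov, I.N. (1957). On the probability of large deviations of random variables, *Mat. Sbornik*, **42**, pp. 11-44.

Shang, Z. (2026). Instance-specific sharp convergence rate of the add-$\lambda$ estimator via feature space decomposition, arXiv:2611.01828.
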